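\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\uQ}{\underline{\mathcal{Q}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\nd}{\mathfrak{n}}

\begin{document}

\title[]{The error threshold for exact convergence of inexact Deterministic and Stochastic Dual Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inexact Dual Dynamic Programming (DDP) and its stochastic version solve linear programs in finitely many iterations when the subproblem solver returns basic solutions and its errors tend to zero. We determine how small the errors have to become. Consider problems with $T$ stages, $d$ state variables, $M$ realizations per stage, and stage data of size $L$. If $Md\ge2$, then $O(L(Md)^{T-1})$ correct binary digits are enough. For all fixed $M$ and $d$ with $Md\ge 2$, we give instances of size polynomial in $T$ on which $(Md)^{T-1}$ digits are not enough. If $M=d=1$, then $O(LT^2)$ digits suffice. Our deterministic instances also reveal a property of ordinary, exact DDP: it solves them in $O(dT)$ iterations, but on the way it must compute cuts with exponentially many digits, already with two state variables.
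\end{abstract}

\maketitle

\section{Introduction}

Dual Dynamic Programming (DDP), also called nested decomposition \cite{birge}, and its sampled version SDDP \cite{pereira} solve multistage linear programs by accumulating cuts for the cost-to-go functions. Any dual feasible solution of a subproblem gives a valid cut, so the solver may be stopped early. Zakeri, Philpott, and Ryan \cite{zakeri} studied this idea for two stages. Guigues \cite{guigues18} (see also \cite{guigues20}) carried it over to $T$ stages, under the names IDDP-LP and ISDDP-LP, and proved two kinds of results:
\begin{itemize}
\item[(i)] with bounded errors, the limiting bounds are within a multiple of the errors from the optimal value;
\item[(ii)] with vanishing errors and basic solutions, an exactly optimal solution is reached after finitely many iterations \cite[Theorems 3.3 and 4.2]{guigues18}.
\end{itemize}
Later work has concentrated on approximate solutions. An error bound linear in $T$ is given in \cite{gms}. The number of iterations needed for a prescribed accuracy is bounded in \cite{lan,zhangsun,barros} and, with inexact cuts, in \cite{forcier,leclere}. To our knowledge, statement (ii) has not been quantified, nor has the encoding length of the cuts been determined.

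The reason for (ii) is that only finitely many subproblems and vertices can occur, so that below some threshold the errors no longer matter. We ask how small this threshold can be. For a single linear program, a vertex whose cost is correct to polynomially many digits is optimal \cite{schrijver}, a fact on which exact solvers with limited-precision oracles rely \cite{gleixner}. A deterministic $T$-stage problem is a single linear program of polynomial size, and one might expect the same answer for IDDP-LP. This turns out to be true with one state variable and false with two.

Let $d$ be the number of state variables, $M$ the number of realizations per stage, and $L$ the size of the data of one stage, defined in \eqref{defU}. We obtain the following results.
\begin{itemize}
\item[(A)] Whatever the errors, the gap between the upper and lower bounds of IDDP-LP is either zero or at least $2^{-12Ld^{T-1}}$ if $d\ge2$, and either zero or at least $2^{-3LT(T+1)/2}$ if $d=1$. Errors whose sum stays below this level give exact finite convergence, even if they do not vanish (Theorem \ref{upperD}).
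\item[(B)] The growth $d^{T-1}$ is attained. For every $d\ge2$ we give an explicit instance on which exact DDP has a positive gap of at most $2^{-d^{T-1}}$ after $O(dT)$ iterations, and closes it at the next one. An error of that size in a single stage can keep IDDP-LP from ever finding an optimal solution (Theorem \ref{lowerD}). On the same instance, our upper bound on the number of digits of the slope computed at stage $t$ and iteration $k$ (Proposition \ref{digits}) is attained up to the factor $L$ and a delay of one iteration.
\item[(C)] For ISDDP-LP the base $d$ becomes $Md$. The gap is zero or at least $2^{-24L(Md)^{T-1}}$ when $Md\ge2$ (Theorem \ref{upperS}), and errors that are eventually at most $2^{-(Md)^{T-1}}$ can prevent exact convergence (Theorem \ref{lowerS}).
\end{itemize}

A cut can depend on $d+1$ cuts of the next stage, so a plain count of denominators gives the base $d+1$. To reach $d$, we write the error of a cut as a sum of nonnegative terms that involve no intercepts. The instance in (B) makes each backward step multiply $d$ small numbers. The multiplication is the classical theorem of Menelaus for a polygon in $\mathbb{R}^d$, applied to slopes near the moment curve. Its effect resembles the repeated squaring in Khachiyan's example for semidefinite programming (see \cite{pataki}), except that here the problem is linear and the long numbers are created by the algorithm. The lower bound in (C) combines an entropy estimate with the pigeonhole principle.

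Section \ref{sec:cuts} treats one subproblem, Section \ref{sec:det} deterministic problems, and Section \ref{sec:sto} stochastic problems. A counting lemma is proved in the Appendix. Logarithms are in base $2$.

\section{The size of inexact cuts for the value function of a linear program}\label{sec:cuts}

Consider the value function
\begin{equation}\label{onelp}
\Q(x)=\min_{y,f}\{c^\top y+f:\ Ay+Bx=b,\ y\ge0,\ f\ge\theta_i+\langle\beta_i,y\rangle,\ i=1,\ldots,k\}.
\end{equation}
Given positive integers $n,d,W$, we assume:
\begin{itemize}
\item[(H)] $A$ has full row rank, $A$ and $B$ have at most $n$ columns, and the entries of $A,B,c$ are integers in $[-W,W]$. The $\beta_i$ are rational and lie in the span of $d$ integer vectors with entries in $[-W,W]$.
\end{itemize}
We set
\begin{equation}\label{defU}
U=(2nW)^{n+3},\qquad L=\log U.
\end{equation}
The \emph{height} of a rational vector $\beta$ with least common denominator $q$ is $H(\beta)=q(1+\|\beta\|_1)$. The dual feasible set of \eqref{onelp}, which does not depend on $x$, consists of the pairs $(\lambda,\mu)$ such that
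\begin{equation}\label{dualset}
s:=c+\sum_i\mu_i\beta_i-A^\top\lambda\ge0,\qquad\mu\ge0,\qquad\sum_i\mu_i=1.
\end{equation}
Each pair defines a cut $\C(x)=\lambda^\top(b-Bx)+\sum_i\mu_i\theta_i\le\Q(x)$. By substitution,
\begin{equation}\label{identity}
c^\top y-\C(x)=s^\top y-\sum_i\mu_i\big(\theta_i+\langle\beta_i,y\rangle\big)\quad\mbox{whenever }Ay+Bx=b.
\end{equation}

\begin{prop}\label{onestep}
Let (H) hold, let $(\lambda,\mu)$ be a vertex of \eqref{dualset}, and let $I=\{i:\mu_i>0\}$.
\begin{itemize}
\item[(i)] We have $|I|\le d+1$, and every positive entry of $\mu$ or $s$ is at least $\big(U\prod_{i\in I}H(\beta_i)\big)^{-1}$.
\item[(ii)] The slope of $\C$ has height at most $U\prod_{i\in I}H(\beta_i)$. If $|I|=d+1$, it has height at most $U$.
\end{itemize}
\end{prop}

\begin{proof}
Let $J=\{j:s_j=0\}$. Since $(\lambda,\mu)$ is a vertex, $(\lambda,\mu_I)$ is the only solution of the system $s_J=0$, $\sum_{i\in I}\mu_i=1$. Hence the $\beta_i$, $i\in I$, are affinely independent and $|I|\le d+1$.

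Let $q_i$ be the least common denominator of $\beta_i$. In the unknowns $\lambda$ and $\mu_i/q_i$ the system has integer coefficients. The at most $n$ columns for $\lambda$ have $\ell_1$-norm at most $nW$, the column for $\mu_i/q_i$ has norm at most $H(\beta_i)$, and the right-hand side has norm at most $1+nW$. Put $\Pi=(nW)^n\prod_{i\in I}H(\beta_i)$. By Cramer's rule and Hadamard's inequality, the unknowns are fractions with a common denominator $\Delta\le\Pi$ and numerators of absolute value at most $(1+nW)\Pi$. The entries of $\mu$ and $s$ are therefore multiples of $1/\Delta$, which gives (i). Moreover
\[
H(-B^\top\lambda)\le\Pi+n^2W(1+nW)\Pi\le(2nW)^3\,\Pi,
\]
which is the first part of (ii).

If $|I|=d+1$, the $d$ vectors in (H) are independent, and $\mu_I\mapsto\sum_i\mu_i\beta_i$ maps the hyperplane $\sum_i\mu_i=1$ bijectively onto their span. Replace $\mu_I$ by the coordinates of $\sum_i\mu_i\beta_i$ in this basis. The system $s_J=0$ then has a unique solution, hence at most $n$ unknowns, and its columns are integer with norm at most $nW$. The same computation applies with $\Pi=(nW)^n$.
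\end{proof}

\section{The error threshold of DDP applied to linear programs}\label{sec:det}

\subsection{Algorithm}

Given $x_0$, we consider the problem
\begin{equation}\label{lp}
\min\Big\{\sum_{t=1}^Tc_t^\top x_t:\ x_t\in X_t(x_{t-1}),\ t=1,\ldots,T\Big\},\qquad X_t(x)=\{y\ge0:A_ty+B_tx=b_t\}.
\end{equation}
Its cost-to-go functions are $\Q_{T+1}\equiv0$ and $\Q_t(x)=\min\{c_t^\top y+\Q_{t+1}(y):y\in X_t(x)\}$. The first assumption below is that of \cite{guigues18}. The second fixes the size of the data.
\begin{itemize}
\item[(H1-D)] For each $t$, the set $X_t(x_{t-1})$ is nonempty and bounded at all $x_{t-1}$ that can be reached from $x_0$.
\item[(H2-D)] The entries of $x_0,A_t,B_t,b_t,c_t$ are integers in $[-W,W]$. Each $x_t$ has at most $n$ components, $A_t$ has full row rank, and $B_t$ has rank at most $d$.
\end{itemize}
The rank condition holds in particular when at most $d$ variables of each stage appear in the next one.

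We recall IDDP-LP. For $t\ge 2$ and $k\ge1$ it uses the model $\Q_t^k=\max_{1\le i\le k}\C_t^i$, where $\C_t^i$ is a cut with slope $\beta_t^i$ and $\C_{T+1}^i\equiv0$. The corresponding subproblems
\begin{equation}\label{sub}
\uQ_t^k(x)=\min\{c_t^\top y+\Q_{t+1}^k(y):y\in X_t(x)\}
\end{equation}
are linear programs of the form \eqref{onelp}. A \emph{basic} solution is a vertex of the feasible set of \eqref{onelp}, or of \eqref{dualset} for the dual.

\smallskip
\noindent\textbf{Step 1: Initialization.} Choose affine lower bounds $\Q_t^0$ on $\Q_t$, with $\Q_{T+1}^0\equiv0$, and let $k=1$.

\noindent\textbf{Step 2: Forward pass.} Starting from $x_0^k=x_0$, obtain $x_t^k$, $t=1,\ldots,T$, from a $\delta_t^k$-optimal basic solution of the problem defining $\uQ_t^{k-1}(x_{t-1}^k)$.

\noindent\textbf{Step 3: Backward pass.} For $t=T,\ldots,2$, let $\C_t^k$ be the cut given by an $\varepsilon_t^k$-optimal basic dual solution of the problem defining $\uQ_t^k(x_{t-1}^k)$. Increase $k$ by one and return to Step 2.
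\smallskip

We put $\varepsilon_1^k=0$. \emph{Exact DDP} is the case where all errors are zero. The quantity
\[
\Gap^k=\sum_{t=1}^Tc_t^\top x_t^k-\uQ_1^{k-1}(x_0)\ge0
\]
vanishes if and only if $x^k=(x_1^k,\ldots,x_T^k)$ is optimal and the lower bound is exact. Call $\tau\ge0$ \emph{safe} for an instance if, in every run whose errors are at most $\tau$ from some iteration on, $x^k$ is optimal for all large $k$. The \emph{error threshold} $\tau^*$ of the instance is the supremum of the safe values.

As in \cite[Lemma 1]{philpott}, only finitely many different cuts can occur. Indeed, a cut of stage $t$ is determined by the set $J$ and the cuts indexed by $I$ in the proof of Proposition \ref{onestep}, so the claim follows by backward induction.

\subsection{Convergence analysis}

Write $D_r(\nu)=1+\nu+\cdots+\nu^r$, $D_{-1}=0$, and $N_T(\nu)=\sum_{r=0}^{T-1}D_r(\nu)$. Then
\[
N_T(1)=T(T+1)/2,\qquad N_T(\nu)\le4\nu^{T-1}\quad\mbox{for }\nu\ge2.
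\]
For $k\ge1$, let $S(k,r)$ be the number of words of length at most $r$ (the empty word included) on the alphabet $\{0,\ldots,d-1\}$ whose letters add up to less than $k$. These numbers obey a rule of Pascal type:
\begin{equation}\label{pascal}
S(k,0)=1,\qquad S(k,r)=1+\sum_{j=\max(1,k-d+1)}^kS(j,r-1).
\end{equation}
They are nondecreasing in $k$ and satisfy $r<S(k,r)\le D_r(d)$, with equality on the right when $k>(d-1)r$.

\begin{prop}\label{digits}
Under (H1-D) and (H2-D), every run of IDDP-LP satisfies $\log H(\beta_t^k)\le L\,S(k,T-t)$ for $2\le t\le T$ and $k\ge1$.
\end{prop}

\begin{proof}
The slopes $\beta_{t+1}^i$ lie in the row space of $B_{t+1}$, or are zero if $t=T$, so (H) holds for \eqref{sub}. By Proposition \ref{onestep}(ii), $\log H(\beta_t^k)$ is at most $L$ plus a sum of at most $d$ terms $\log H(\beta_{t+1}^i)$ with distinct indices $i\le k$. Since $H(0)=1$, backward induction and \eqref{pascal} give the result.
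\end{proof}

\begin{thm}[Exact convergence of IDDP-LP with small errors]\label{upperD}
Let (H1-D) and (H2-D) hold and put $\tau_D=2^{-3LN_T(d)}$.
\begin{itemize}
\item[(i)] Whatever the errors, for every $k\ge2$ either $\Gap^k=0$ or $\Gap^k\ge\tau_D$.
\item[(ii)] If $\sum_t(\delta_t^k+\varepsilon_t^k)<\tau_D$ for all large $k$, then $\Gap^k=0$ for all large $k$. In particular $\tau^*\ge\tau_D/(2T)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Fix $k\ge2$, write $x=x^k$, and suppose that $\Gap^k<\tau_D$. Let $\C_1$ be the cut given by an optimal dual vertex of the problem defining $\uQ_1^{k-1}(x_0)$. We regard it as a cut of stage $1$. For a cut $\C$ of stage $t$ and a feasible point $u$ of \eqref{lp}, with $u_0=x_0$, set
\[
R_\C(u)=\sum_{r=t}^Tc_r^\top u_r-\C(u_{t-1}).
\]
Identity \eqref{identity} gives
\begin{equation}\label{unfold}
R_\C(u)=s^\top u_t+\sum_i\mu_iR_{\C_{t+1}^i}(u),
\end{equation}
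where $s$ and $\mu$ come from the vertex that defines $\C$. By Propositions \ref{onestep}(i) and \ref{digits}, their positive entries are at least $U^{-1-(d+1)D_{T-t-1}(d)}\ge U^{-2D_{T-t}(d)}$. Unfolding \eqref{unfold} shows that, on the feasible set,
\begin{equation}\label{form}
R_\C\mbox{ is a linear form in }u\mbox{ whose coefficients are zero or at least }U^{-2N_T(d)}.
\end{equation}

Call \emph{active} the cut $\C_1$ and the cuts $\C_t^i$, $i<k$, such that $\C_t^i(x_{t-1})=\Q_t^{k-1}(x_{t-1})$. The active cuts of stage $t$ share a value $g_t=R_\C(x)$, and $g_1=\Gap^k$. Every active cut $\C$ of stage $t\le T$ satisfies
\[
\C(x_{t-1})\le\uQ_t^{k-1}(x_{t-1})\le c_t^\top x_t+\Q_{t+1}^{k-1}(x_t),
\]
so $g_t\ge g_{t+1}$. Thus $R_\C(x)\le\Gap^k$ for every active cut.

By (H1-D), no nonzero $y\ge0$ solves $A_ty=0$. Hence the feasible set of \eqref{lp} is a polytope. By Carath\'eodory's theorem, $x$ is a convex combination of at most $nT+1$ of its vertices, so some vertex $v$ satisfies $x\ge v/(nT+1)$ componentwise. The constraint matrix has at most $nT$ rows, each of $\ell_1$-norm at most $2nW$, so the positive entries of $v$ are at least $(2nW)^{-nT}$. If $R_\C(v)>0$ for some active cut, \eqref{form} would give
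\[
\Gap^k\ge R_\C(x)\ge\frac{U^{-2N_T(d)}(2nW)^{-nT}}{nT+1}\ge U^{-2N_T(d)-T}\ge\tau_D.
\]
Therefore $R_\C(v)=0$ for all active cuts.

We now show by induction that $v_t=x_t$. Suppose that $v_{t-1}=x_{t-1}$. The point $(v_t,\sum_{r>t}c_r^\top v_r)$ satisfies the equality constraints of the forward problem of stage $t$. It also satisfies with equality every inequality that is tight at the vertex $(x_t,\Q_{t+1}^{k-1}(x_t))$. For the sign constraints this follows from $x\ge v/(nT+1)$, and for the cuts from $R_\C(v)=0$. A vertex is the only solution of its tight constraints, so $v_t=x_t$. Finally $\Gap^k=R_{\C_1}(x)=R_{\C_1}(v)=0$.

(ii) There are finitely many different cuts, so $\Q_t^k=\Q_t^{k-1}$ for all $t$ once $k$ is large. For such $k$ and $2\le t\le T$,
\[
\Q_t^{k-1}(x_{t-1}^k)\ge\C_t^k(x_{t-1}^k)\ge\uQ_t^{k-1}(x_{t-1}^k)-\varepsilon_t^k\ge c_t^\top x_t^k+\Q_{t+1}^{k-1}(x_t^k)-\delta_t^k-\varepsilon_t^k.
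\]
Adding these inequalities to the forward inequality of stage $1$ gives $\Gap^k\le\sum_t(\delta_t^k+\varepsilon_t^k)$, and (i) applies.
\end{proof}

\subsection{Worst-case instances}\label{sec:instD}

\begin{thm}[Sharpness for IDDP-LP]\label{lowerD}
Let $d\ge2$, $T\ge3$, and $K=(d-1)(T-2)+2$. There is an instance satisfying (H1-D) and (H2-D), with $L=O(d^3T^2\log(dT))$, for which the following holds with any constant initial bounds $\Q_t^0$.
\begin{itemize}
\item[(i)] In every run of exact DDP, $\log H(\beta_t^k)\ge S(k-1,T-t)$ for $2\le t\le T$ and $2\le k\le K$.
\item[(ii)] In every run of exact DDP, $0<\Gap^{K+1}\le2^{-d^{T-1}}$ and $\Gap^{K+2}=0$.
\item[(iii)] There is a run of IDDP-LP whose only nonzero errors are $\varepsilon_2^k\le2^{-d^{T-1}}$, $k>K$, in which no $x^k$ is optimal and no lower bound is exact. Hence $\tau^*\le2^{-d^{T-1}}$.
\end{itemize}
\end{thm}

We start with the building block of one stage. Put
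\[
E=(K+1)^d,\qquad\gamma=\frac1{32E^2},\qquad Y=[-3E,3E]^d.
\]
A state $y\in\mathbb{R}^d$ is viewed as a polynomial without constant term. Its values and differences are the linear forms
\[
G_j(y)=\sum_{i=1}^dy_i\,j^i\quad(0\le j\le K),\qquad z_j=G_j-G_{j-1}\quad(1\le j\le K).
\]
The coefficient vectors of $G_j$ and $G_j-G_i$ have $\ell_1$-norm at most $E$. The trial point of iteration $k\le K$ will be $\bar y^k=(2k,-1,0,\ldots,0)$. It lies in the interior of $Y$ and satisfies
\begin{equation}\label{parabola}
G_j(\bar y^k)=k^2-(k-j)^2,\qquad z_j(\bar y^k)=2(k-j)+1.
\end{equation}
For $1\le k\le K$ let $m_k=\min(d,k-1)$ and
\begin{equation}\label{defh}
h_k(\sigma,y)=-G_k(y)+\max\Big\{0,\ \ \sigma-G_k(y)+G_{k-m_k}(y),\ \ 2z_k(y)-2+\frac{\|y-\bar y^k\|_\infty}{12E}\Big\},
\end{equation}
where the middle term is omitted if $k=1$. The last term steers the forward pass, and the middle term performs a multiplication in the backward pass. Note that $|h_k(\sigma,y)|\le9E^2$ for $y\in Y$ and $|\sigma|\le3E^2$, and that $h_k(\sigma,0)=0$ for $\sigma\le0$.

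\begin{lemma}\label{block}
Let $1\le k\le K$, $\sigma\in[0,3/4]$, $a_1=0$, and $a_2,\ldots,a_k\in(0,\gamma]$. Let $P_0$ be a constant and $P_l=\max_{1\le j\le l}(G_j+a_jz_j)$ for $1\le l\le k$.
\begin{itemize}
\item[(a)] The only minimizer of $h_k(\sigma,\cdot)+P_{k-1}$ over $Y$ is $\bar y^k$.
\item[(b)] The minimum of $h_k(\sigma,\cdot)+P_k$ over $Y$ is $\kappa\sigma$, where $\kappa$ does not depend on $\sigma$. If $k=1$ then $\kappa=0$. Otherwise $0<\kappa\le\prod_{j=k-m_k+1}^ka_j$.
\item[(c)] If $k=K$, then $P_K(y)>G_K(y)$ for all $y\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The maximum in \eqref{defh} is at least half of its last term. For $k\ge2$ this gives
\[
h_k(\sigma,y)+P_{k-1}(y)\ge-1+a_{k-1}z_{k-1}(y)+\frac{\|y-\bar y^k\|_\infty}{24E}.
\]
Equality holds at $\bar y^k$. Indeed, by \eqref{parabola} the three terms in \eqref{defh} are then $0$, $\sigma-m_k^2<0$, and $0$. Also $P_{k-1}(\bar y^k)$ is attained at $j=k-1$, because $\gamma(2i+1)<i^2-1$ for $i\ge2$. The form $a_{k-1}z_{k-1}$ has $\ell_1$-norm at most $\gamma E<1/(24E)$, so $\bar y^k$ is the only minimizer of the right-hand side. For $k=1$, replace $a_{k-1}z_{k-1}(y)$ by the constant $P_0$.

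(b) For $k=1$ we have $h_1+P_1\ge0$, with equality at $y=0$. Let $k\ge2$ and $m=m_k$, and set
\[
\rho_j=\frac{a_j}{1+a_j},\qquad\rho=\prod_{j=k-m+1}^k\rho_j,\qquad\kappa=\frac\rho{1-\rho}=\frac{\prod a_j}{\prod(1+a_j)-\prod a_j},
\]
all products being over the same range. Then $0<\kappa\le\prod a_j<1$. For a number $p$ and a point $y$, put $\varphi_i=p-G_{k-i}(y)$. Since $z_{k-i}(y)=\varphi_{i+1}-\varphi_i$,
\begin{equation}\label{menelaus}
p\ge P_k(y)\quad\Longleftrightarrow\quad\varphi_i\ge\rho_{k-i}\,\varphi_{i+1}\ \mbox{ for }i=0,\ldots,k-1.
\end{equation}
Taking $p=P_k(y)$ we get $\varphi_0\ge\rho\varphi_m$, that is, $\varphi_0\ge\kappa(\varphi_m-\varphi_0)$. The maximum in \eqref{defh} is at least $\kappa$ times its middle term, so
\[
h_k(\sigma,y)+P_k(y)\ge\varphi_0+\kappa\big(\sigma-(\varphi_m-\varphi_0)\big)\ge\kappa\sigma.
\]

To attain this value, let $\varphi$ be the polynomial of degree at most $m$ with $\varphi(m)=\sigma/(1-\rho)\le1$ and $\varphi(i)=\rho_{k-i}\varphi(i+1)$ for $0\le i<m$. Then $\varphi(0)=\kappa\sigma$ and $\varphi(m)-\varphi(0)=\sigma$. Newton's formula reads
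\[
\varphi(i)=\sum_{l=0}^m\alpha_l\binom il,\qquad\alpha_l=\sum_{r=0}^l(-1)^r\binom lr\varphi(l-r).
\]
In the alternating sum, each term is in absolute value at most $d\gamma<1$ times the previous one. Hence $0\le\alpha_l\le\varphi(l)\le1$. For integers $i\ge m\ge l$ we have $\binom{i+1}l\le(d+1)\binom il$, and therefore $\rho_{k-i}\varphi(i+1)\le\gamma(d+1)\varphi(i)\le\varphi(i)$ for $m\le i<k$.

Let $\hat y$ be the coefficient vector of the polynomial $j\mapsto\varphi(k)-\varphi(k-j)$. The coefficients of $j\mapsto\binom{k-j}l$ have $\ell_1$-norm at most $(k+1)^l/l!\le E/l!$, so $\hat y\in Y$. For $y=\hat y$ and $p=\varphi(k)$ we have $\varphi_i=\varphi(i)$, and \eqref{menelaus} gives $P_k(\hat y)\le\varphi(k)=G_k(\hat y)+\kappa\sigma$. At $\hat y$ the middle term of \eqref{defh} is zero. The last term is nonpositive, because $z_k(\hat y)=\varphi(1)-\varphi(0)\le\sigma\le3/4$ and $\|\hat y-\bar y^k\|_\infty\le6E$. Thus $h_k(\sigma,\hat y)+P_k(\hat y)\le\kappa\sigma$.

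(c) Use \eqref{menelaus} with $k=K$ and $p=P_K(y)$. Since $\rho_1=0$, all of $\varphi_{K-1},\ldots,\varphi_0$ are nonnegative. If $\varphi_0=0$, they all vanish and $G_1(y)=\cdots=G_K(y)$. A polynomial of degree at most $d$ that takes the same value at $K\ge d+1$ points is constant, so $y=0$.
\end{proof}

We now define the instance. Let $\Gamma_1(w)=2w$ and $\Gamma_k(w)=2w+4^{K+1-k}(k+1-w)$ for $2\le k\le K$. With all maxima over $1\le k\le K$, set
\begin{align*}
V_1&=\min_{2\le w\le K+2}\ \{-w+V_2(w)\},\\
V_2(w)&=\min_{y\in Y}\Big\{\max_k\Big[\Gamma_k(w)+\gamma h_k\Big(\frac{k+1/2-w}2,y\Big)\Big]+\gamma V_3(y)\Big\},\\
V_t(x)&=\min_{y\in Y}\Big\{\max_k\Big[G_k(x)+\gamma h_k\Big(\frac{z_k(x)}2,y\Big)\Big]+\gamma V_{t+1}(y)\Big\},\qquad3\le t<T,\\
V_T(x)&=\max_k\,[G_k(x)+a_{T,k}z_k(x)],\qquad\mbox{where }a_{T,1}=0\mbox{ and }a_{T,k}=\gamma\mbox{ for }k\ge2.
\end{align*}
Each stage cost is a maximum of $O(dK)$ affine functions. To obtain the form \eqref{lp}, represent it by an epigraph variable with bounds too wide to be binding, shift the variables to make them nonnegative, clear denominators, and add slack variables. Multiply the cost of stage $t\ge2$ by the integer $\gamma^{-(T-t)}$, and that of stage $1$ by $\gamma^{-(T-2)}$. This removes the discount factor, and $\Q_t=\gamma^{-(T-t)}V_t$ for $t\ge2$, up to the shifts. Assumptions (H1-D) and (H2-D) hold with $n=O(d^2T)$ and $\log W=O(dT\log(dT))$. In the proof, cuts are written in the scale of the $V_t$.

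\begin{proof}[Proof of Theorem \ref{lowerD}]
We show by induction on $k\le K$ that iteration $k$ of exact DDP selects $y=\bar y^k$ at stages $2,\ldots,T-1$ and produces the cuts
\begin{equation}\label{cuts}
G_k+a_{t,k}z_k\quad(3\le t\le T),\qquad\Gamma_k(w)+a_{2,k}(k+1/2-w)\quad(t=2),
\end{equation}
where $a_{t,1}=0$ and
\begin{equation}\label{reca}
0<a_{t,k}\le\frac\gamma2\prod_{j=\max(2,k-d+1)}^ka_{t+1,j}\qquad(2\le t<T,\ k\ge2).
\end{equation}

\emph{First stage.} The first two decisions are $w^1=K+2$ and $w^2=2$. For $j\ge2$, the $j$th cut of stage $2$ minus $\Gamma_1$ has slope at most $-4$ and vanishes at $j+1-\omega_j$, where
\[
\omega_j=\frac{a_{2,j}}{2(4^{K+1-j}+a_{2,j})}\in(0,1/8].
\]
Since $-w+\Gamma_1(w)=w$, the only optimal decision at iteration $k$, for $3\le k\le K+1$, is $w^k=k-\omega_{k-1}$.

\emph{Only the $k$th term matters.} We have $\Gamma_k(w^k)\ge\Gamma_j(w^k)+1$ for $j\ne k$. This is immediate for $k=1$. For $k\ge2$, write $w^k=k-\omega$ and $u=4^{K+1-k}\ge4$. Then $\Gamma_j(w^k)-2w^k$ is at least $u$ for $j=k$, at most $4u\omega\le u/2$ for $j<k$, and at most $(2+\omega)u/4\le3u/4$ for $j>k$. Likewise $G_k(\bar y^k)\ge G_j(\bar y^k)+1$ for $j\ne k$, by \eqref{parabola}.

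Since $18E^2\gamma<1$, the maximum in the cost of stage $2\le t<T$ is attained at the index $k$ for all $y\in Y$, as soon as the incoming state is near $w^k$ (for $t=2$) or $\bar y^k$ (for $t\ge3$). For $k\ge 2$, the first argument of $h_k$ then lies in $(0,3/4)$. By \eqref{parabola}, the maximum defining $V_T$ is also attained at the index $k$ near $\bar y^k$.

\emph{The two passes.} Lemma \ref{block}(a) now gives $y=\bar y^k$ throughout the forward pass. In the backward pass, the value function of each subproblem is affine near the trial point. For $t=T$ we have just seen this. For $t<T$ it follows from Lemma \ref{block}(b), and the affine function is \eqref{cuts} with $a_{t,k}=\gamma\kappa/2$. An exact cut is an affine minorant that is tight at the trial point, so it equals this function. This completes the induction.

(i) Put $r=T-t$. Comparing \eqref{reca} with \eqref{pascal} gives, by induction on $r$,
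\begin{equation}\label{small}
0<a_{t,k}\le2^{-r}\gamma^{S(k-1,r)}\qquad(2\le k\le K).
\end{equation}
One entry of $\beta_t^k$ is an integer plus or minus $\gamma^{-r}a_{t,k}$. By \eqref{small} and $S(k-1,r)>r$, we have $0<\gamma^{-r}a_{t,k}\le2^{-S(k-1,r)}$. The denominator of this entry is therefore at least $2^{S(k-1,r)}$.

(ii) Taking $y=0$ at all later stages shows that $V_t(0)\le0$ for $t\ge3$. Together with Lemma \ref{block}(c), this implies that from the end of iteration $K$ on, whatever valid cuts are added, the model of $V_t$ vanishes at $0$ and exceeds $G_K$ elsewhere.

Let $w\in[K+1/2,K+1]$, where $\Gamma_K=\max_j\Gamma_j$. The objective of the subproblem of stage $2$ equals $\Gamma_K(w)$ at $y=0$. It is larger at every other $y$, because $h_K\ge-G_K$. Hence
\begin{equation}\label{final}
\mbox{this subproblem has value }\Gamma_K(w)=V_2(w),\mbox{ attained only at }y=0.
\end{equation}
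In the same way, stages $3,\ldots,T-1$ respond to the state $0$ with $y=0$, and all stages $t\ge3$ then have cost zero. By convexity $V_2\ge\Gamma_K$, and $V_2\ge\Gamma_1$ since $\Gamma_1$ is a cut. So $w=K+1$ is the only optimal first decision, and $V_1=K+1$.

At iteration $K+1$, the lower bound is $w^{K+1}=K+1-\omega_K$, while the forward cost is $-w^{K+1}+\Gamma_K(w^{K+1})=w^{K+1}+4\omega_K$. We have $4\omega_K\le a_{2,K}$, $S(K-1,T-2)=D_{T-2}(d)\ge d^{T-2}+T-2$, and $\gamma\le2^{-d}$. Returning to the scale of \eqref{lp}, \eqref{small} gives
\[
0<\Gap^{K+1}=4\omega_K\gamma^{-(T-2)}\le\gamma^{d^{T-2}}\le2^{-d^{T-1}}.
\]
By \eqref{final}, the exact cut at $w^{K+1}$ is $\Gamma_K$. Iteration $K+2$ therefore selects $w=K+1$ and has zero gap.

(iii) Solve all subproblems exactly, with one exception: at every iteration $k>K$, the backward step of stage $2$ returns the dual vertex of iteration $K$, with zero multipliers on the newer cuts. This is still a vertex. The model of $V_2$ no longer changes, so the first decision remains $w^{K+1}$ and the lower bound remains below $V_1$. By \eqref{final}, the error of the repeated cut at $w^{K+1}$ is $4\omega_K$, which is $\Gap^{K+1}$ in the scale of \eqref{lp}. No iteration selects $w=K+1$.
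\end{proof}

\begin{rem}[Choice of the errors]\rm
The rule of \cite[Remark 3.4]{guigues18} allows absolute errors of at least $\bar\varepsilon/k$ at stage $2$. On our instance it admits the run in (iii) for $\lfloor\bar\varepsilon\,2^{d^{T-1}}\rfloor$ iterations. Even the rule $\varepsilon_2^k=2^{-k}$ admits it for $d^{T-1}$ iterations, whereas exact DDP needs $K+2$. The stalled solution is of course extremely close to optimal, and exactness is cheap if one leaves the decomposition. Two vertices of \eqref{lp} with different costs differ in cost by at least $U^{-2T}$. One can thus stop when $\Gap^k<U^{-2T}$ and move, by the usual purification step \cite{schrijver}, to a vertex of \eqref{lp} that costs no more than $x^k$.
\end{rem}

\section{The error threshold of SDDP applied to linear programs}\label{sec:sto}

\subsection{Problem formulation, assumptions, and algorithm}

The data $\xi_t=(A_t,B_t,b_t,c_t)$ are now random for $t\ge2$, the decision $x_t$ is taken after $\xi_t$ is observed, and we minimize the expected cost. The functions $\Q_t$ and $\uQ_t^k$ are defined as before, with an expectation over $\xi_t$ in front of the minimum. We assume:
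\begin{itemize}
\item[(H1-S)] The $\xi_t$ are independent, and each has at most $M$ realizations. The probabilities of each stage are positive and have a common denominator at most $W$.
\item[(H2-S)] (H1-D) and (H2-D) hold along every scenario. For each $t$, the rows of all realizations of $B_t$ together span a space of dimension at most $d$.
\end{itemize}
Iteration $k$ of ISDDP-LP uses a policy $x^k=(x_\nd^k)$, indexed by the nodes $\nd$ of the scenario tree and obtained by applying Step 2 at every node. A scenario is drawn, and the decisions along it are the trial points. At each stage of the backward pass, an $\varepsilon_t^k$-optimal basic dual solution is computed for every realization, and $\C_t^k$ is the expectation of the resulting cuts. For the sampling we assume:
\begin{itemize}
\item[(H3-S)] The scenario of iteration $k$ has the law of $(\xi_2,\ldots,\xi_T)$ and is independent of the policy $x^k$ and the earlier iterations. The bounds $\delta_t^k,\varepsilon_t^k$ are deterministic.
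\end{itemize}
Now $\Gap^k$ is the expected cost of $x^k$ minus $\uQ_1^{k-1}(x_0)$. In the definition of $\tau^*$, eventual optimality is required almost surely.

\subsection{Convergence analysis}

\begin{thm}[Exact convergence of ISDDP-LP with small errors]\label{upperS}
Let (H1-S), (H2-S), and (H3-S) hold and put $\tau_S=2^{-6LN_T(Md)}$.
\begin{itemize}
\item[(i)] Whatever the errors, for every $k\ge2$ either $\Gap^k=0$ or $\Gap^k\ge\tau_S$.
\item[(ii)] If $\sum_t(\delta_t^k+\varepsilon_t^k)<\tau_S$ for all large $k$, then almost surely $\Gap^k=0$ for all large $k$. In particular $\tau^*\ge\tau_S/(2T)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) We follow the proof of Theorem \ref{upperD}(i), writing $D_r=D_r(Md)$ and $N=N_T(Md)$. The height of an expectation of at most $M$ slopes is at most $W$ times the product of their heights. Proposition \ref{onestep}(ii) gives
\[
\log H(\beta_t^k)\le2ML+Md\max_{i\le k}\log H(\beta_{t+1}^i),\qquad\mbox{hence}\qquad\log H(\beta_t^k)\le2MLD_{T-t}.
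\]
By Proposition \ref{onestep}(i), a positive entry of $\mu$ or $s$ at stage $t$, multiplied by the probability of its realization, is at least $U^{-2-2M(d+1)D_{T-t-1}}\ge U^{-4D_{T-t}}$.

For a node $\nd$ of stage $t-1$, a cut $\C$ of stage $t$, and a feasible policy $u$, let $R_{\C,\nd}(u)$ be the expected cost of $u$ over stages $t,\ldots,T$ given $\nd$, minus $\C(u_\nd)$. Averaging \eqref{unfold} over the children of $\nd$ and unfolding, we see that $R_{\C,\nd}$ is a linear form whose coefficients are zero or at least $U^{-4N}$. Let $g_\nd\ge0$ be the value of $R_{\C,\nd}(x^k)$ for the cuts active at $\nd$. As before, $g_\nd$ is at least the conditional expectation of $g$ over the children of $\nd$, and $g$ equals $\Gap^k$ at the root. Each node has probability at least $W^{-T}$, so $g_\nd\le W^T\Gap^k\le U^N\Gap^k$.

There are at most $D_{T-1}(M)\le N$ nodes in stages $1,\ldots,T$. The polytope of feasible policies therefore has a vertex $v$ with $x^k\ge v/(nN+1)$, and the positive entries of $v$ are at least $(2nW)^{-nN}$. If $R_{\C,\nd}(v)>0$ for a cut active at $\nd$, then $g_\nd\ge U^{-5N}$ and $\Gap^k\ge\tau_S$. Otherwise the argument with tight constraints, applied from the root to the leaves, gives $v=x^k$ and $\Gap^k=0$.

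(ii) We use the finiteness argument of \cite{philpott} and the decomposition of the gap into Bellman residuals, as in \cite[Lemma 3.2]{leclere}. Call an iteration $k\ge2$ \emph{bad} if
\[
\uQ_t^{k-1}(x_\nd^k)-\Q_t^{k-1}(x_\nd^k)>\varepsilon_t^k
\]
for some $2\le t\le T$ and some node $\nd$ of stage $t-1$. This is decided before the scenario is drawn. At a bad iteration, the scenario visits such a node with conditional probability at least $W^{-T}$. In that case $\C_t^k(x_\nd^k)>\Q_t^{k-1}(x_\nd^k)$, so $\C_t^k$ is a new cut. As in the deterministic case, only finitely many different cuts can occur. By the conditional Borel--Cantelli lemma, almost surely only finitely many iterations are bad. At any other iteration, we add the reverse inequalities and the forward inequalities, weighted by the node probabilities, and obtain $\Gap^k\le\sum_t(\delta_t^k+\varepsilon_t^k)$. We conclude with (i).
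\end{proof}

\subsection{Worst-case instances}

Theorem \ref{lowerD} settles the case $M=1$. For $M\ge2$ we use the freedom of ISDDP-LP to make large errors in its early iterations.

\begin{thm}[Sharpness for ISDDP-LP]\label{lowerS}
Fix $d\ge1$ and $M\ge2$. For every $T\ge5$ there is an instance satisfying (H1-S) and (H2-S), with $L=O(T^4)$, such that $\tau^*\le2^{-(Md)^{T-1}}$. More precisely, there is a run with exact forward passes and bounded errors in which, from some iteration on and for all samples, the errors are at most $2^{-(Md)^{T-1}}$ and the first-stage decision is not optimal.
\end{thm}

The idea is to generate so many different slopes that two of them are very close. For $d\ge2$ the count rests on the following lemma, which is proved in the Appendix.

\begin{lemma}\label{count}
Fix $d\ge2$ and $M\ge1$. There is a constant $C$ with the following property. For all integers $\bar l\ge1$ and $\ell\ge C\bar l$, there are integers $r^l_{i,m}\in[1,8^\ell]$, for $0\le l\le\bar l$, $1\le i\le d$, $0\le m\le M$, such that the sets $\Z_i^0=r^0_{i,0}+\{0,\ldots,2^{\ell^2}-1\}$ and
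\begin{equation}\label{defZ}
\Z_i^l=\Big\{r^l_{i,0}+\sum_{m=1}^M\Big(r^l_{i,m}+Z_{m,1}\sum_{j=2}^d\frac1{Z_{m,j}}\Big)^{-1}:\ Z_{m,j}\in\Z_j^{l-1}\Big\}
\end{equation}
satisfy $\log|\Z_1^{\bar l}|\ge\frac12\ell^2(Md)^{\bar l}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lowerS}]
We describe the stages by inequalities and convert them to standard form as in Section \ref{sec:instD}. A dual feasible solution is then a vertex exactly when the constraints with positive multipliers have linearly independent normals.

\emph{The instance.} Stage $1$ chooses $w\in[-1,1]$ at cost $w$. Stage $2$ chooses $y\in[-1,1]^d$ at cost $\max\{-2w,0,-1-y_d\}$. Each stage $3\le t<T$ has $M$ equally likely realizations. Under the $m$th one it receives $x\in\mathbb{R}^d$ and chooses $y\in[-m,m]^d$ at cost
\begin{equation}\label{middle}
\max\big\{0,\ \langle p,x\rangle,\ \langle p+p',x\rangle-y_d\ :\ (p,p')\in\mathcal{P}_t\big\},
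\end{equation}
where $\mathcal{P}_t$ is a finite set of pairs of vectors. We take $\mathcal{P}_3=\{(0,e_d),(0,-e_d)\}$ and $\mathcal{P}_4=\{(0,e_d)\}$, where $e_d$ is the last unit vector. The other sets $\mathcal{P}_t$ and the last stage are specified below. The last stage is deterministic, minimizes a variable $v$ subject to $v\ge0$ and further constraints, and has $\Q_T(0)=0$. Thus $\Q_3\ge0$ and $\Q_3(0)=0$. It follows that $\Q_2(w)=\max(-2w,0)$ and that $w=0$ is the only optimal first decision.

\emph{Producing cuts.} Say that stage $t$ \emph{can produce} a cut if it results from dual vertices, one for each realization, that use only cuts which stage $t+1$ can produce. We identify a linear cut with its slope. Every stage $t\ge3$ can produce $0$. Dual feasibility does not depend on the trial point. Hence any such cut is computed after finitely many iterations of a run with bounded errors, whatever the samples: the run computes the cuts on which it depends one at a time.

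Call $\kappa\in[0,1]$ \emph{available} at stage $t$ if $\kappa e_d$ is a convex combination of slopes that stage $t+1$ can produce and whose projections on the first $d-1$ coordinates are affinely independent. Given $(p,p')\in\mathcal{P}_t$, use these convex weights as cut multipliers, and put multipliers $1-\kappa$ and $\kappa$ on the terms $\langle p,x\rangle$ and $\langle p+p',x\rangle-y_d$ of \eqref{middle}. This dual solution is feasible and gives the slope $p+\kappa p'$. It is a vertex by the affine independence. Averaging over the realizations, we see that
\begin{equation}\label{average}
\mbox{stage $t$ can produce }\ p+\frac{\kappa_1+\cdots+\kappa_M}M\,p'\ \mbox{ if }\kappa_1,\ldots,\kappa_M\mbox{ are available and }(p,p')\in\mathcal{P}_t.
\end{equation}

\emph{The run.} Suppose that stage $4$ can produce more than $2^{(Md)^{T-1}}$ slopes of the form $\kappa e_d$ with $\kappa\in[0,1]$. Two of them satisfy $0<\kappa'-\kappa''\le2^{-(Md)^{T-1}}$. At stage $3$, use $\kappa'$ with $(0,e_d)$ for the first realization, $\kappa''$ with $(0,-e_d)$ for the second, and the zero cut for the others. This produces $\bar\kappa e_d$ with $\bar\kappa=(\kappa'-\kappa'')/M$. With this cut, and multipliers $1-\bar\kappa$ and $\bar\kappa$ on the terms $0$ and $-1-y_d$, stage $2$ produces the constant cut $-\bar\kappa$. With the zero cut it produces $-2w$.

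Let stage $2$ return $-2w$ until the end of the iteration in which $\bar\kappa e_d$ is computed. From then on let it return $-\bar\kappa$, and solve all other subproblems exactly. The first stage then minimizes $w+\max(-2w,-\bar\kappa)$ forever, and selects $w=\bar\kappa/2\ne0$. The error at stage $2$ is at most $\Q_2(\bar\kappa/2)+\bar\kappa=\bar\kappa$. It remains to provide enough slopes at stage $4$.

\emph{The case $d=1$.} Take $\mathcal{P}_t=\{(0,1)\}$ for $4\le t<T$. The last stage minimizes $v\ge0$ subject to
\[
v\ge x+\sum_{b=0}^{\ell-1}u_b,\qquad u_b\ge0,\qquad u_b\ge-2^bv\qquad(0\le b<\ell).
\]
Let $q=1+\sum_{b\in F}2^b$ with $F\subset\{0,\ldots,\ell-1\}$. Put the multiplier $1/q$ on the first constraint, on $u_b\ge-2^bv$ for $b\in F$, and on $u_b\ge0$ for $b\notin F$. This is a dual vertex. So stage $T$ can produce $1/q$ for every integer $1\le q\le2^\ell$, and by \eqref{average} stage $4$ can produce every average of $M^{T-4}$ such numbers. Let each term of the average range over the reciprocals of its own set of $2^{M^3+1}$ primes, these sets being disjoint. This is possible with $\ell=O(T)$. Different choices give sums with different denominators, and there are more than $2^{M^{T-1}}$ choices.

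\emph{The case $d\ge2$.} Apply Lemma \ref{count} with $\bar l=T-4$ and an integer $\ell=O(T)$ such that $\ell^2>2(Md)^3$. Let $\pi_1,\ldots,\pi_{d-1}$ be the unit vectors of $\mathbb{R}^{d-1}$ and $\pi_d=-\sum_{j<d}\pi_j$. We arrange that, for $0\le l<\bar l$, stage $T-l$ can produce all the slopes
\begin{equation}\label{families}
\frac{(Z\pi_1,1)}{r^{l+1}_{i,m}}\quad(Z\in\Z_1^l,\ 1\le i\le d,\ 1\le m\le M),\qquad(Z\pi_j,0)\quad(Z\in\Z_j^l,\ 2\le j\le d).
\end{equation}
There are $Md+d-1$ families, and in each one the slope is an affine function of $Z$.

For $l=0$, each family has the form $\{p+qp':q=0,\ldots,2^{\ell^2}-1\}$. The last stage minimizes $v\ge0$ and has, for each family, separate variables $u_b$, $0\le b<\ell^2$, with the constraints
\[
v\ge\langle p,x\rangle+\sum_b2^bu_b,\qquad u_b\ge0,\qquad u_b\ge\langle p',x\rangle.
\]
Put the multiplier $1$ on the first constraint and, for each $b$, the multiplier $2^b$ on one of the other two. These dual vertices give the whole family.

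Suppose that stage $T-l+1$ can produce its families. Take $Z_j\in\Z_j^{l-1}$ and $r=r^l_{i,m}$ with $m\ge1$. Combine the slopes $(Z_1\pi_1,1)/r,(Z_2\pi_2,0),\ldots,(Z_d\pi_d,0)$ with weights proportional to $r/Z_1,1/Z_2,\ldots,1/Z_d$. Their projections are affinely independent, and the combination is
\[
\Big(r+Z_1\sum_{j=2}^d\frac1{Z_j}\Big)^{-1}e_d.
\]
Hence each of the $M$ summands in \eqref{defZ} is available at stage $T-l$. By \eqref{average}, one pair $(p,p')$ per family lets this stage produce \eqref{families}. Finally, stage $4$ can produce $M^{-1}(Z-r^{\bar l}_{1,0})e_d$ for every $Z\in\Z_1^{\bar l}$, which gives more than $2^{(Md)^{T-1}}$ slopes of the required form. In both cases $n$ and $\log W$ are $O(\ell^2)$, so $L=O(T^4)$.
\end{proof}

\section{Conclusion}

For fixed $M$ and $d$, the number of correct digits that inexact DDP and SDDP need in the worst case to return an optimal solution is $(Md)^{T-1}$, up to factors polynomial in the size of the instance. For deterministic problems, numbers of exponential length already arise in exact DDP after linearly many iterations. An implementation that stores exact cuts as explicit fractions therefore needs exponential space, even with two state variables.

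Two questions remain open. The run in Theorem \ref{lowerS} starts with a long phase of large errors, and we do not know whether exact SDDP attains the base $Md$. We also do not know whether Theorem \ref{lowerD} holds with stage problems whose size is independent of $T$.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{count}.} Implied constants depend only on $d$ and $M$. We write $\Ent$ for Shannon entropy, and $\num$ and $\den$ for the numerator and denominator in lowest terms.

Put $P=2^\ell$ and $R=P^3$. Choose the $r^l_{i,m}$ independently and uniformly in $\{1,\ldots,R\}$, and denote their collection by $\mathbf r$. Given $\mathbf r$, let $Z_i^0$ be uniform in $\Z_i^0$. Define $Z_i^l$ by the formula in \eqref{defZ}, where the $Z_{m,j}$ are conditionally independent copies of $Z_j^{l-1}$. Thus $Z_i^l$ is a function of $\mathbf r$ and of $(Md)^l$ uniform integers independent of $\mathbf r$. Among the parameters of level $l$, it involves only $r^l_{i,0},\ldots,r^l_{i,M}$, and it involves none of higher level.

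Fix $l\ge1$ and put $\eta=\ell(Md)^l$. We will show that
\begin{equation}\label{loss}
\Ent\big((Z_{m,j})_{m,j}\,\big|\,Z_i^l,\mathbf r\big)=O(\eta).
\end{equation}
On positive rationals, $\num+\den$ is invariant under inversion, and its value at a sum or product is at most the product of its values. So all numerators and denominators met in computing $Z_i^l$ are at most $2^h$, for an integer $h=O(\ell^2(Md)^l)=O(\ell\eta)$. For a positive integer $N\le2^h$ we write $N^*=N\,(P!)^h$.

\smallskip
\emph{Step 1: a randomly shifted numerator has small common factors.} Let $r$ be one of the parameters. Let $x\ge0$ be a random rational and $N\le2^h$ a random positive integer, with $(x,N)$ independent of $r$. We claim that
\begin{equation}\label{gcd}
\mathbb{E}\log\gcd\big(\num(r+x),N^*\big)=O(\eta).
\end{equation}
Condition on $(x,N)$. An integer $b\ge1$ divides $\num(r+x)=\num(x)+r\,\den(x)$ for $r$ in at most one class modulo $b$, hence with probability at most $2/\min(b,R)$. Let $\Lambda(b)=\log p$ if $b$ is a positive power of a prime $p$, and $\Lambda(b)=0$ otherwise, so that $\log q=\sum_{b\mid q}\Lambda(b)$. Mertens' estimate $\sum_{b\le R}\Lambda(b)/b=O(\log R)$ \cite[Theorem 424]{hardy} bounds the expectation by
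\[
2\sum_{b\le R}\frac{\Lambda(b)}b+\frac{2\log N^*}R=O\Big(\ell+\frac hP\Big)=O(\eta).
\]

\emph{Step 2: recovering a divisor.} Let $q,N,w\le2^h$ be random positive integers with $q\mid wN$. Put $g=\gcd(q,N^*)$ and suppose that $\mathbb{E}\log g=O(\eta)$. Then
\begin{equation}\label{divisor}
\Ent(g,q\mid w)=O(\eta).
\end{equation}
Indeed, Gibbs' inequality with the weights $g^{-2}$ gives $\Ent(g)\le2\,\mathbb{E}\log g+1$. Next, $q/g$ divides $w$, and it has no prime factor $p\le P$, since $p^h\mid N^*$ and $q\le2^h$. The integer $w$ has at most $h/\ell$ prime factors larger than $P$, counted with multiplicity. So $q/g$ has at most $2^{h/\ell}$ possible values given $w$.

\smallskip
\emph{Step 3: undoing a sum.} Let $z=y+1/(r+x)$ be a sum met in the computation, where $(x,y)$ is independent of the parameter $r$. We show that $\Ent(y\mid z)=O(\eta)$. The second summand has denominator $q=\num(r+x)$, which divides $\den(z)\den(y)$. Steps 1 and 2 with $N=\den(y)$ give $\Ent(g,q\mid z)=O(\eta)$.

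Let $y$ and $y'$ be two values compatible with the same triple $(z,g,q)$. Then $\den(y-y')$ divides both $q$ and the least common multiple of $\den(y)$ and $\den(y')$. Since $\gcd(q,\den(y))$ and $\gcd(q,\den(y'))$ divide $g$, so does $\den(y-y')$. As $z-y\in(0,1]$, at most $g$ values of $y$ are possible. Hence $\Ent(y\mid z,g,q)\le\mathbb{E}\log g=O(\eta)$.

This step applies when a term is added to the outer sum in \eqref{defZ}, with $r=r^l_{i,m}$. It also applies when a term $1/Z_{m,j}$ is added to an inner sum, with $r=r^{l-1}_{j,0}$.

\smallskip
\emph{Step 4: undoing a product.} Let $z=Zy$ with $Z=Z_{m,1}$ and $y=\sum_{j\ge2}1/Z_{m,j}$. The number $y$ involves none of the parameters $r^{l-1}_{1,0},\ldots,r^{l-1}_{1,M}$. First, $\num(Z)$ divides $\num(z)\den(y)$, and $Z$ has the form $r^{l-1}_{1,0}+x$. By \eqref{gcd} and \eqref{divisor}, $\Ent(\num(Z)\mid z)=O(\eta)$.

Second, $\den(Z)$ divides $\den(z)\num(y)$. If $l=1$, it equals $1$. Otherwise it divides a product of $M$ integers $q_{m'}=\num(r^{l-1}_{1,m'}+x_{m'})$, to each of which \eqref{gcd} applies with $N=\num(y)$. Since $\gcd(\den(Z),N^*)\le\prod_{m'}\gcd(q_{m'},N^*)$, \eqref{divisor} gives $\Ent(\den(Z)\mid z)=O(\eta)$. Hence $\Ent(Z,y\mid z)=O(\eta)$.

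\smallskip
\emph{Step 5: conclusion.} Given $\mathbf r$ and $Z_i^l$, we recover all the $Z_{m,j}$ by undoing at most $Md$ sums and products. Steps 3 and 4 and the chain rule give \eqref{loss}. By conditional independence,
\[
\Ent(Z_i^l\mid\mathbf r)\ge M\sum_{j=1}^d\Ent(Z_j^{l-1}\mid\mathbf r)-C'\ell(Md)^l
\]
for a constant $C'=C'(d,M)$. The numbers $\psi_l=(Md)^{-l}\min_i\Ent(Z_i^l\mid\mathbf r)$ thus satisfy $\psi_0=\ell^2$ and $\psi_l\ge\psi_{l-1}-C'\ell$. For $\ell\ge2C'\bar l$ we get $\psi_{\bar l}\ge\ell^2/2$. Since $\Ent(Z_1^{\bar l}\mid\mathbf r)\le\mathbb{E}\log|\Z_1^{\bar l}|$, some value of $\mathbf r$ has the required property. \hfill$\square$

\end{document}
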